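# Optimal Experience Sampling: What It Can Learn and Which Correlations It Creates

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who keeps a recency-weighted average of each attribute of an alternative, and who samples according to these averages, can come to see independent attributes as correlated. This paper asks what happens when her sampling rule is chosen to maximize her payoff. With normal noise, her long-run choices can be made arbitrarily accurate if and only if the set of acceptable alternatives is convex, whatever her learning rate. More generally, for increasing sampling rules and log-concave noise with a regular lower tail, that tail determines which evaluations can be learned.

We then take normal noise, a regular population with full support, and an evaluation that is a smooth conjunction of linear criteria. As the expected horizon grows, we find the exact asymptotic value of the smallest regret. Under every rule that attains it, rescaled beliefs converge to the gradient of the distance to the acceptable set. Their limiting covariance has as many dimensions as there are linearly independent criteria. For a linear evaluation with positive weights, all correlations between beliefs tend to one.

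**Keywords:** Learning; Sampling; Illusory Correlation; Halo Effect; Bounded Memory; Convexity.

## Introduction

People often perceive attributes as more closely related than they are (Thorndike, 1920). Explanations have appealed to prior expectations (Chapman & Chapman, 1967), to the salience of rare events (Hamilton & Gifford, 1976), and to sound inference from samples of unequal size (Costello & Watts, 2019). Denrell and Le Mens (2008, 2011) identified another source. When people return to alternatives they like, their beliefs about independent attributes become correlated even though each attribute is averaged without bias. In their model the correlation is positive for compensatory and disjunctive evaluations, and it can be negative for conjunctive ones.

That analysis takes the sampling rule as given. It therefore leaves open whether the illusion is a defect that a better rule would remove. It also leaves open how good the choices of such a decision maker can be. We answer both questions by keeping her way of updating beliefs and optimizing over her sampling rule.

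Suppose, for example, that a colleague is worth working with when competence and creativity add up to more than some standard. Your impressions mostly reflect the last few meetings, so they never settle. You can nevertheless spend almost all your time with the right people. You keep meeting a colleague until a very bad run of experiences occurs, and then you stay away for a very long time. Such runs are rare for everyone, but they are far rarer for good colleagues. The most likely way to have one is to be disappointed on both attributes together. You end up choosing well, and you also believe that everyone you avoid is both incompetent and uncreative.

The idea that rare, extreme observations can replace memory comes from the theory of finite-memory decisions (Robbins, 1956; Cover, 1969; Hellman & Cover, 1970). Wilson (2014) and Jehiel and Steiner (2020) showed that optimal behavior under memory limits produces biases. The agent of Jehiel and Steiner, who chooses when to discard her only signal, is particularly close to ours. Other work shows that adaptive sampling skews the beliefs of Bayesian learners (Le Mens & Denrell, 2011; Denrell, 2024), and quantifies the vanishing bias of sample means under index algorithms for bandits (Wang, Chen, & Lu, 2026). Our concern is the geometry that appears when there are several attributes and a continuum of alternatives.

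In the following, we first characterize the evaluations for which perfect choice can be approached (Proposition 1). We then give conditions under which every increasing rule that approaches it produces a complete halo (Proposition 2). Finally, for normal noise, we solve the long-horizon optimization problem for a class of convex acceptable sets and derive the limiting joint distribution of beliefs (Propositions 3 and 4).

## Model

We use the model of Denrell and Le Mens (2008), with alternatives that differ in their true values.

1. An alternative has $N\ge2$ attributes with true values $\theta\in\mathbb R^N$, drawn from a positive continuous density $f$. When the attributes are independent, any correlation between beliefs is illusory. Independence is assumed only where we say so.
2. Sampling yields expected payoff $u(\theta)$, and abstaining yields zero. The function $u$ is continuous and increasing, and $E|u(\theta)|<\infty$. The *acceptable set* $A=\{u>0\}$ and the set $B=\{u<0\}$ are nonempty, and $\{u=0\}$ has measure zero. Throughout, "increasing" and "decreasing" are meant weakly and in each coordinate.
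3. Each sample reveals $\theta+\varepsilon$. The noise terms are i.i.d. across attributes and samples, with mean zero and a density. After a sample, the belief $x$ becomes $(1-b)x+b(\theta+\varepsilon)$, where $b\in(0,1)$ is fixed. Otherwise it is unchanged.
4. In each period the decision maker samples with probability $Q(x)$. We call $Q$ her *rule*.

Item 2 implies that an open set disjoint from $B$ is contained in $A$, because each of its points lies above a point of $A$.

### Long-Run Beliefs and Payoffs

If the alternative were always sampled, the error in beliefs would converge in law to $\xi=\sum_{k\ge0}b(1-b)^k\varepsilon_k$. Let $g$ and $G$ be the density and distribution function of one coordinate of $\xi$. For a positive rule, define

$$\omega(x)=\frac1{Q(x)}-1,\qquad \Omega(\theta)=E\,\omega(\theta+\xi).$$

Thus $\omega$ gives the odds of abstaining, and a belief $x$ is held for $1+\omega(x)$ periods on average. The semi-Markov formula of Denrell and Le Mens (2007; 2008, Equation 1) gives the long-run frequency of sampling and, when it is positive, the stationary density of the belief $X$:

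$$q(\theta)=\frac1{1+\Omega(\theta)},\qquad h(x\mid\theta)=\frac{q(\theta)}{Q(x)}\prod_i g(x_i-\theta_i).\tag{1}$$

The *regret* of a rule is its loss per period relative to knowing $\theta$:

$$R=E\big[\max(u(\theta),0)-u(\theta)q(\theta)\big].\tag{2}$$

We call $u$ *learnable* if increasing positive rules can make $R$ arbitrarily small. For a sequence of such rules,

$$R\to0\quad\Longleftrightarrow\quad \Omega\to0\text{ on }A\ \text{ and }\ \Omega\to\infty\text{ on }B\ \text{ pointwise}.\tag{3}$$

Dominated convergence gives one direction. For the other, $q$ is increasing, so an error at a point of $A$ is at least as large on a small box below that point. The same holds on a small box above a point of $B$.

As an illustration, let $\xi$ be standard normal and $u(\theta)=w\cdot\theta$ with $|w|=1$. Take the logistic rule with odds $\omega(x)=e^{-tw\cdot x-t^2/2}$. A calculation like that of Denrell (2007) gives $\Omega(\theta)=e^{-tw\cdot\theta}$, so $R\to0$ as $t\to\infty$. Beliefs are distributed as $\theta+\xi$ with probability $q(\theta)$, and as $\theta+\xi-tw$ otherwise. As choices improve, the common shift $tw$ comes to dominate the variation in beliefs.

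## When Can Sampling Deliver Perfect Choices?

### A General Condition for Learnability

Suppose the noise has a log-concave density, and let $K(t)=\log Ee^{-t\varepsilon_1}$ for a single noise term $\varepsilon_1$. If $K(t)=\infty$ for some $t>0$, we say that the lower tail is *exponential*. Logistic and Laplace noise are examples. Otherwise, we say that the noise has *index* $\gamma\in[0,\infty]$ if

$$\lim_{t\to\infty}\big[K'(\lambda t)-K'(t)\big]=\frac{\log\lambda}{\gamma}\qquad\text{for all }\lambda>1,$$

with $1/0=\infty$ and $1/\infty=0$. This kind of condition is familiar from extreme value theory (de Haan, 1970). It requires only that the limits exist in $[0,\infty]$, since they are then monotone and additive in $\log\lambda$.

Normal noise has index $0$. Centered Gumbel noise with scale $1/\gamma$ has index $\gamma$. Noise that is bounded below has index $\infty$.

Define $\varphi_0(z)=z$, and $\varphi_\gamma(z)=(e^{\gamma z}-1)/\gamma$ for $0<\gamma<\infty$. Let $\Phi_\gamma$ apply $\varphi_\gamma$ to each coordinate.

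**Proposition 1** *Suppose the noise is log-concave. For every learning rate $b$:*

*i) If the lower tail is exponential, $u$ is not learnable.*

*ii) If the noise has index $\gamma<\infty$, then $u$ is learnable if and only if $\Phi_\gamma(A)$ is convex. In particular, with normal noise, $u$ is learnable if and only if $A$ is convex.*

*iii) If the noise has index $\infty$, $u$ is learnable.*

**Proof.** Let $H(y)=-\log G(-y)$. Log-concavity passes to $g$ and $G$ (Prékopa, 1973), so $H$ is convex. In cases ii) and iii), Claim 1 in the Appendix provides points $y(t)$ with $H'(y(t))=t$ such that, as $t\to\infty$,

$$\frac{H(y(t)+z)-H(y(t))}{t}\to\varphi_\gamma(z).\tag{4}$$

Here $\varphi_\infty(z)$ is $0$ for $z\le0$ and $\infty$ for $z>0$.

*Sufficiency.* Suppose $\gamma<\infty$ and $\Phi_\gamma(A)$ is convex. Take $\theta^\circ\in B$. Its image lies outside the closure of $\Phi_\gamma(A)$, so there are $w$ and $r$ with

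$$w\cdot\Phi_\gamma(\theta^\circ)<r<w\cdot\Phi_\gamma(\theta)\qquad\text{for all }\theta\in A.$$

Since $A$ is closed under increases and $\varphi_\gamma$ is unbounded above, $w\ge0$. Consider the decreasing odds

$$\omega_t(x)=e^{tr}\prod_{i:\,w_i>0}e^{H(y(tw_i))}\,\mathbf 1\{x_i\le-y(tw_i)\}.$$

By (4), $\Omega_t(\theta)=\exp\big(t[r-w\cdot\Phi_\gamma(\theta)+o(1)]\big)$. This tends to zero on $A$ and to infinity on a neighborhood of $\theta^\circ$.

If $\gamma=\infty$, use instead

$$\omega_t(x)=e^t\prod_i e^{H(y(t))}\,\mathbf 1\{x_i\le\theta_i^\circ-y(t)\}.$$

By (4), $\Omega_t\to\infty$ on the open set of points strictly below $\theta^\circ$. Also $\Omega_t(\theta)\to0$ whenever some $\theta_i>\theta_i^\circ$, which holds throughout $A$.

In both cases the resulting open sets cover $B$. Choose a countable subcover and add the odds belonging to its first $J$ members. As $t\to\infty$, the limiting regret is at most the integral of $|u|f$ over the uncovered part of $B$. This tends to zero as $J\to\infty$.

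*Necessity.* We use the following comparison. Suppose two measures on $\mathbb R$ satisfy $\mu(-\infty,z]\le C\mu'(-\infty,z]$ for all $z$. Then the same inequality holds for integrals of nonnegative decreasing functions. For product measures it can be applied one coordinate at a time.

In case i), $Ee^{-t\xi_1}=\infty$ for some $t$. The convex function $H$ is therefore finite and has bounded slope. For $\theta\in B$ and $a\in A$ this gives $G(z-\theta_i)\le CG(z-a_i)$ for all $z$. Hence $\Omega(\theta)\le C^N\Omega(a)$ for every increasing rule, which excludes (3).

In case ii), take $a,a'\in A$ and any $\theta$ such that

$$\varphi_\gamma(\theta_i)>\tfrac12\big[\varphi_\gamma(a_i)+\varphi_\gamma(a_i')\big]\qquad\text{for all }i.\tag{5}$$

Let $\Delta_i>0$ be the difference between the two sides. Since $g(-y)=H'(y)e^{-H(y)}$, Claim 1 gives, as $y\to\infty$,

$$\log\frac{g(-y-\theta_i)}{\sqrt{g(-y-a_i)\,g(-y-a_i')}}=O(1)-H'(y)\big[\Delta_i+o(1)\big]\to-\infty .$$

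The measure with density $\sqrt{g(x-a_i)g(x-a_i')}$ gives positive mass to every lower half-line. It therefore dominates the law of $\theta_i+\xi_i$ on all such half-lines, up to a constant. The comparison above and the Cauchy–Schwarz inequality yield

$$\Omega(\theta)\le C\sqrt{\Omega(a)\Omega(a')},$$

where $C$ does not depend on the increasing rule. If $u$ is learnable, (3) now shows that $\theta\notin B$.

Let $\theta^*$ be the point whose image under $\Phi_\gamma$ is the midpoint of the images of $a$ and $a'$. After lowering $a$ and $a'$ slightly within $A$, condition (5) holds on a neighborhood of $\theta^*$. This neighborhood avoids $B$, so $\theta^*\in A$. Thus $\Phi_\gamma(A)$ is open and midpoint convex, and hence convex. ■

### Conjunctive and Disjunctive Evaluations

Denrell and Le Mens (2008) represent evaluations by root power means. When attributes and utility are measured on a logarithmic scale, this family becomes

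$$u_p(\theta)=\frac1p\log\Big(\frac1N\sum_i e^{p\theta_i}\Big),\qquad u_0(\theta)=\frac1N\sum_i\theta_i.$$

Negative $p$ favors the worst attribute, as in a conjunctive evaluation. Positive $p$ favors the best, as in a disjunctive one.

For $0<\gamma<\infty$, the acceptable set in the coordinates $e^{\gamma\theta_i}$ is an upper level set of a power mean of order $p/\gamma$. It is convex exactly when $p/\gamma\le1$. In the original coordinates it is convex exactly when $p\le0$. So for log-concave noise with index $\gamma$,

$$u_p\text{ is learnable}\iff p\le\gamma .$$

With normal noise, however small, no disjunctive member of the family can be learned perfectly. Every other member can, however large the noise.

## What Must a Successful Decision Maker Believe?

Say that *each attribute can compensate* if, from any $\theta$, a sufficient increase in any single coordinate leads into $A$. This holds for linear evaluations with positive weights and for $u_p$ with $p\ge0$. The next result does not require log-concavity.

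**Proposition 2** *Suppose the noise is unbounded below and each attribute can compensate. Consider any sequence of increasing positive rules with $q>0$ and $R\to0$. There are cutoffs $z_n$ such that, with stationary probability tending to one, either $\theta\in A$ and all $N$ beliefs exceed $z_n$, or $\theta\in B$ and none does. Hence the correlation between $\mathbf 1\{X_i>z_n\}$ and $\mathbf 1\{X_j>z_n\}$ tends to one for all $i,j$.*

**Proof.** Let $\theta$ and $\theta'$ differ only in coordinate $i$. Let $W$ be the expectation of $1/Q$ when coordinate $i$ is fixed at $z$ and the others equal $\theta_j+\xi_j$. Because $1/Q$ is decreasing, (1) gives

$$P(X_i>z\mid\theta)\le q(\theta)W,\qquad \frac1{q(\theta')}\ge G(z-\theta_i')W.$$

Since $G$ is everywhere positive,

$$P(X_i>z\mid\theta)\le\frac{q(\theta)}{q(\theta')\,G(z-\theta_i')}.$$

For $\theta\in B$, choose $\theta'\in A$. By (3), the right side tends to zero. Thus $P(\theta\in B,\ X_i>z)\to0$ for each $z$ and $i$. This remains true along cutoffs $z_n\to-\infty$ that fall slowly enough.

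For $\theta\in A$, equation (1) shows that all beliefs exceed $z_n$ with probability at least $q(\theta)\prod_i[1-G(z_n-\theta_i)]$, which tends to one. The last statement follows because $0<P(\theta\in A)<1$. ■

A rejected alternative is thus believed to be poor even on attributes on which it excels.

## Optimal Sampling When Alternatives Do Not Last Forever

The rules used so far may take very long to reach their stationary behavior. We now account for this time and optimize over all measurable rules $Q:\mathbb R^N\to[0,1]$, whether increasing or not. The setting is as follows.

1. The noise is normal. Units are chosen so that $\xi$ is standard normal.
2. The first period provides one sample, which becomes the initial belief. Before each later period the alternative disappears with probability $\delta$, so its expected lifetime is $1/\delta$.
3. The population satisfies $f(\theta)\le C(1+|\theta|)^{-N-3}$.
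4. The evaluation is a smooth conjunction of finitely many linear criteria:
$$u=-\beta\log F,\qquad F(\theta)=\sum_{j=1}^J e^{c_j-w_j\cdot\theta},$$
where $\beta>0$ and each $w_j$ is a nonzero vector of nonnegative weights.

Item 4 includes linear evaluations ($J=1$) and every $u_p$ with $p<0$. The set $A=\{F<1\}$ is convex with a smooth boundary. Let $n(y)$ be its outward unit normal, $dS$ its surface measure, and $d(\theta)$ the Euclidean distance from $\theta$ to $A$.

Let $q_\delta(\theta)$ be $\delta$ times the expected number of samples. Define the regret $R_\delta(Q)$ by (2), with $q_\delta$ in place of $q$. From here on, $X$ is the belief held when the alternative disappears.

**Proposition 3** *Under these assumptions, as $\delta\to0$:*

*i) The smallest regret satisfies*
$$\inf_Q R_\delta(Q)\sim\frac{\pi^2}{12\log(1/\delta)}\int_{\partial A}f\,|\nabla u|\,dS,$$
*and increasing rules attain this asymptotic value.*

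*ii) For every family of rules with $R_\delta(Q_\delta)\sim\inf_QR_\delta(Q)$,*
$$E\left|\frac{X}{\sqrt{2\log(1/\delta)}}-\nabla d(\theta)\right|^2\to0 .$$

**Proof.** Put $L=\log(1/\delta)$, $s=\sqrt{2L}$ and $d\sigma=f|\nabla u|\,dS$. The positive constants $C,c$ may change from line to line.

Let $\mathbf e=(1,\dots,1)/\sqrt N$. Each line parallel to $\mathbf e$ meets $\partial A$ once, and $n\cdot\mathbf e\le-1/\sqrt N$ because $n\le0$. Since $\nabla u$ is bounded, the bound on $f$ makes $\sigma$ finite.

*Step 1: Reduction to bounded odds.* Associate with $Q$ the rule $\delta+(1-\delta)Q$, and let $\omega,\Omega,q,h,R$ refer to the latter. Then $\omega$ ranges over all measurable functions with values in $[0,1/\delta-1]$. Claim 2 in the Appendix shows that, uniformly in the rule and in $\theta$,

$$|q_\delta(\theta)-q(\theta)|\le C\delta^c,\qquad \big\|\mathrm{Law}(X\mid\theta)-h(\cdot\mid\theta)\big\|_{TV}\le C\big[\delta(1+\Omega(\theta))\big]^c.\tag{6}$$

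So $R_\delta=R+o(s^{-2})$, and it suffices to study $R$. We can ignore the case $\omega=0$ almost everywhere, whose regret is a positive constant.

Let $\psi=\log\Omega$. Let $\nu_\theta$ be the standard normal law reweighted by $\omega(\theta+\xi)/\Omega(\theta)$. Completing the square gives

$$\int e^{z\cdot\xi}\,\nu_\theta(d\xi)=\exp\big(\psi(\theta+z)-\psi(\theta)+|z|^2/2\big).\tag{7}$$

Hence $z\mapsto\psi(\theta+z)+|z|^2/2$ is convex, and $\nu_\theta$ has mean $\nabla\psi(\theta)$.

The reweighting factor is at most $e^{L-\psi}$, so Jensen's inequality gives $z\cdot\nabla\psi\le L-\psi+|z|^2/2$. Taking $z=\nabla\psi$ yields $|\nabla\psi|^2\le2(L-\psi)$, which is the Euclidean case of the gradient estimate of Hamilton (1993). It follows that

$$\zeta=s-\sqrt{2(L-\psi)}\ \text{ is 1-Lipschitz},\qquad \psi=s\zeta-\zeta^2/2,\qquad\zeta\le s.\tag{8}$$

*Step 2: Lower bound.* For a function $P$ on $\mathbb R$, define

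$$\mathcal J(P)=\int_0^\infty r\left[\frac1{1+e^{P(r)}}+\frac1{1+e^{-P(-r)}}\right]dr.$$

For $P(r)=a+r$, this equals $\pi^2/6+a^2/2$. Indeed, its value at $a=0$ is $\pi^2/6$, and its derivative in $a$ is $\log(1+e^a)-\log(1+e^{-a})=a$.

If $P$ is 1-Lipschitz, then $P(r)\le P(0)+r$ and $P(-r)\ge P(0)-r$ for $r\ge0$. Therefore

$$\mathcal J(P)\ge\pi^2/6,\qquad\text{with equality only for }P(r)=r.\tag{9}$$

Take any sequence $\delta\to0$ and any rules. For $y\in\partial A$, set $P_{\delta,y}(r)=\psi(y+rn(y)/s)$. Restrict $y$ to a compact set and $|r|$ to at most $M$. For large $s$ the map $(y,r)\mapsto y+rn(y)/s$ is then injective. Its Jacobian is $(1+o(1))/s$, and $u=-(1+o(1))\,r|\nabla u(y)|/s$ on its image, uniformly. Thus

$$s^2R\ge(1-o(1))\int I_\delta\,d\sigma,\tag{10}$$

where $I_\delta(y)$ is the integral $\mathcal J(P_{\delta,y})$ truncated at $M$, and is zero outside the compact set. Let $M\to\infty$ and let the compact sets exhaust $\partial A$, slowly enough that (10) still holds.

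Fix $y$. By (8), the functions $r\mapsto s\zeta(y+rn(y)/s)$ are 1-Lipschitz. Every subsequence therefore has a further subsequence along which they converge pointwise to a 1-Lipschitz function, to $+\infty$, or to $-\infty$. By (8) again, $P_{\delta,y}$ has the same limit. The infinite limits have $\mathcal J=\infty$. Fatou's lemma and (9) give $\liminf I_\delta(y)\ge\pi^2/6$. A second use of Fatou's lemma gives

$$\liminf s^2R\ge\frac{\pi^2}6\,\sigma(\partial A).$$

*Step 3: Rules that attain the bound.* Fix $\eta\in(0,1)$ and let $t=(1-\eta)s$. We first show that every function

$$\Omega^*(\theta)=\int e^{\alpha\cdot\theta}\,\Lambda(d\alpha),\tag{11}$$

with $\Lambda$ a nonzero finite measure on $\{\alpha\le0,\ |\alpha|\le t\}$, can be implemented with negligible error. Define

$$\omega^*(x)=\int e^{\alpha\cdot x-|\alpha|^2/2}\,\Lambda(d\alpha),\qquad \omega=\min(\omega^*,1/\delta-1).$$

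These odds are decreasing. Also $E\omega^*(\theta+\xi)=\Omega^*(\theta)$ and $\omega^*(\theta+\xi)\le\Omega^*(\theta)e^{|\xi|^2/2}$.

The normal law reweighted by $\omega^*(\theta+\xi)/\Omega^*(\theta)$ is a mixture of unit-variance normal laws whose means have length at most $t$. It gives probability $1-O(\delta^c)$ to the event $|\xi|\le(1-\eta/2)s$. On this event $e^{|\xi|^2/2}\le\delta^{-1+3\eta/4}$. So, for small $\delta$, we have $\omega\ge\omega^*\min(1,\delta^{-\eta/2}/\Omega^*(\theta))$ there. Consequently,

$$\Omega^*\ge\Omega\ge(1-O(\delta^c))\min(\Omega^*,\delta^{-\eta/2}),$$

and $q=1/(1+\Omega^*)+O(\delta^c)$ uniformly in $\theta$.

We now choose $\Omega^*$. Let $V$ be the span of the $w_j$, and let $m=\dim V$. The function $F$ depends only on the projection onto $V$, and its Hessian is positive definite on $V$. Hence $\Sigma=\partial A\cap V$ is a hypersurface of $V$ with positive principal curvatures. Let $\kappa$ be their product. If $m=1$, then $\Sigma$ is a point of unit mass and $\kappa=1$.

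Take a continuous, compactly supported $\chi:\Sigma\to[0,1]$ and a constant $\lambda>0$. With $\bar w=\max_j|w_j|$, set

$$\Omega^*(\theta)=\Big(\frac t{2\pi}\Big)^{\frac{m-1}2}\int_\Sigma\chi(y)\sqrt{\kappa(y)}\,e^{tn(y)\cdot(\theta-y)}\,dS(y)+\lambda F(\theta)^{\lfloor t/\bar w\rfloor}.$$

Expanding the power of $F$ shows that this has the form (11).

For $y$ in the support of $\chi$ and $y_0\in\Sigma$, positive curvature and convexity give

$$n(y)\cdot(y_0-y)\le-c\min(|y-y_0|^2,1).$$

So $\Omega^*$ is bounded on $\partial A$, uniformly for large $t$. As a function of $y$, the left side has its maximum at $y_0$, with Hessian equal to minus the second fundamental form. Laplace's method gives, for $y_0\in\partial A$ and fixed $z\in\mathbb R^N$,

$$\Omega^*(y_0+z/t)\to\chi e^{r}+\lambda e^{\ell r},\qquad r=n(y_0)\cdot z.$$

Here $\chi$ is evaluated at the projection of $y_0$, and $\ell=|\nabla F(y_0)|/\bar w$. On $\partial A$, $-\nabla F$ is a convex combination of the $w_j$. Thus $\ell_0\le\ell\le1$ for some $\ell_0>0$.

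Write each point as $\theta=y_0-\tau\mathbf e/t$ with $y_0\in\partial A$. Then $t|u(\theta)|\le C|\tau|$. For $\tau\ge0$, the second term gives $\Omega^*\ge\lambda e^{c\tau}$. For $\tau\le0$, each exponential in $\Omega^*$ is at most $e^{c\tau}$ times its value at $y_0$, so $\Omega^*\le Ce^{c\tau}$. Finally, the supremum of $f$ along lines parallel to $\mathbf e$ is integrable over $\mathbf e^\perp$. Dominated convergence and the substitution $r=\tau|n\cdot\mathbf e|$ give

$$t^2R\to\int_{\partial A}\mathcal J\big(r\mapsto\log(\chi e^r+\lambda e^{\ell r})\big)\,d\sigma.$$

For fixed $\lambda$, the integrand is bounded uniformly in $\chi$. Where $\chi=1$, it is at most $\pi^2/6+\lambda/\ell_0^2$. Let the sets $\{\chi=1\}$ exhaust $\Sigma$, then let $\lambda\to0$, and then $\eta\to0$. With Step 2 and $s^2=2L$, this proves i).

*Step 4: Optimality determines beliefs.* Take asymptotically optimal rules along any sequence $\delta\to0$. It suffices to prove ii) along a subsequence.

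By i) and Step 2, $\int I_\delta\,d\sigma\to(\pi^2/6)\sigma(\partial A)$. The positive part of $\pi^2/6-I_\delta$ tends to zero boundedly. So $I_\delta\to\pi^2/6$ in $L^1(\sigma)$, and almost everywhere along a subsequence.

At any such point $y$, the equality case of (9) forces every limit considered in Step 2 to be $P(r)=r$. Writing $n=n(y)$, we obtain

$$s\zeta(y)\to0,\qquad\psi(y)\to0,\qquad\psi(y+n/s)\to1.$$

The convex function $r\mapsto\psi(y+rn)+r^2/2$ thus has average slope $(1+o(1))s$ on $[0,1/s]$. For each fixed $r>0$, convexity and (8) give

$$(1+o(1))\,sr\le\psi(y+rn)\le s\zeta(y+rn)\le s\zeta(y)+sr.$$

Hence $\zeta(y+rn)\to r=d(y+rn)$. These points are dense in $B$, and all the functions $\zeta$ are 1-Lipschitz. Therefore $\zeta\to d$ and $\psi/s\to d$ throughout $B$.

Fix $\theta\in B$, a unit vector $v$, and $\eta>0$. For small $a>0$, (7) and Markov's inequality give

$$\nu_\theta\Big\{\frac{v\cdot\xi}s\ge v\cdot\nabla d(\theta)+\eta\Big\}\le\exp\Big(s\big[d(\theta+av)-d(\theta)-a\,v\cdot\nabla d(\theta)-a\eta+o(1)\big]\Big).$$

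The distance to a convex set is differentiable outside its closure. So the bracket has a negative limit when $a$ is small. Thus $\xi/s\to\nabla d(\theta)$ in probability under $\nu_\theta$.

Under $h(\cdot\mid\theta)$, the error in beliefs is standard normal with probability $q(\theta)$ and has law $\nu_\theta$ otherwise. Since $R\to0$, we have $q\to\mathbf 1_A$ in probability. Also $\nabla d=0$ on $A$. So stationary beliefs divided by $s$ converge in probability to $\nabla d(\theta)$. For every fixed $\theta$, (8) gives $\psi(\theta)\le C_\theta s$, and hence $\delta(1+\Omega(\theta))\to0$. By (6), the same convergence holds for $X/s$.

It remains to check uniform integrability. Generate the successive updates in advance, independently of the lifetime. Their errors are centered normal with bounded variances. A union bound gives $P(|X-\theta|>x)\le C\delta^{-1}e^{-cx^2}$, so $E|X-\theta|^4=O(s^4)$. Since $E|\theta|^2<\infty$, the convergence holds in mean square. ■

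Step 1 also shows that, with normal noise, non-monotone rules cannot escape the convexity requirement. Let $u$ be any evaluation allowed in the Model section, and suppose $R_\delta\to0$. Along a subsequence, $\Omega\to0$ almost everywhere on $A$ and $\Omega\to\infty$ almost everywhere on $B$. By (7), the set on which $\Omega\to0$ is convex, so it contains the convex hull of the open set $A$. This hull is open and must avoid $B$, so it equals $A$. The same argument applies to the long-run regret.

### The Size and Sign of the Illusory Correlation

**Proposition 4** *Consider asymptotically optimal rules in the setting of Proposition 3. Suppose each attribute has positive weight in some criterion. Then the correlation matrix of $X$ converges to that of $\nabla d(\theta)$, and:*

*i) The rank of the limit is the dimension of the span of $w_1,\dots,w_J$.*

*ii) For a linear evaluation, all correlations tend to one, whatever the true correlations.*

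*iii) For $u_p$ with two independent attributes, the limiting correlation is negative when $p$ is sufficiently negative.*

**Proof.** Each coordinate of $\nabla d$ is zero on $A$ and negative on $B$, so it has positive variance. Convergence of the correlations follows from Proposition 3.

Since $\nabla d=0$ on $A$, the variable $v\cdot\nabla d(\theta)$ is almost surely constant exactly when $v$ is orthogonal to every normal $n(y)$. These normals span $V$, because $\Sigma$ is positively curved. This proves i). For a linear evaluation, $\nabla d=-\mathbf 1_B\,w_1/|w_1|$ almost everywhere, which proves ii).

For iii), let $p\to-\infty$. The convex functions $d$ converge uniformly to the distance to the positive quadrant, so their gradients converge boundedly almost everywhere. The limit of $-\nabla d$ is $U=\theta^-/|\theta^-|$, where $\theta_i^-=\max(-\theta_i,0)$ and $U=0$ if $\theta^-=0$.

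Let $p_i=P(\theta_i<0)$. Let $m_i<1$ be the mean of $U_i$ given that both attributes are negative. On that event $U_2=\sqrt{1-U_1^2}$ is a decreasing function of $U_1$, and elsewhere $U_1U_2=0$. So $EU_1U_2\le p_1p_2m_1m_2$. On the other hand,

$$EU_1=p_1(1-p_2)+p_1p_2m_1>p_1m_1,$$

and likewise $EU_2>p_2m_2$. The covariance is therefore negative. ■

For two i.i.d. centered normal attributes, $EU_1=\frac14+\frac1{2\pi}$, $EU_1^2=\frac38$ and $EU_1U_2=\frac1{4\pi}$. As $p\to-\infty$, the limiting correlation approaches

$$-\frac{\pi^2+4}{5\pi^2-4\pi-4}\approx-0.42 .$$

### Why Does Optimal Sampling Strengthen the Illusion?

A decision maker who forgets at a constant rate can preserve a conclusion only by ceasing to sample. To separate alternatives just inside the acceptable set from those just outside, she must stop at a belief that is highly diagnostic of the difference. With normal noise, such beliefs lie far away in the direction perpendicular to the boundary. The most extreme beliefs she can expect to reach in one lifetime lie at a distance of about $\sqrt{2\log(1/\delta)}$.

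Her belief about a rejected alternative thus ends up recording the direction in which it fell short. With one criterion there is only one such direction, and all attributes move together. With a conjunction, different alternatives fail for different reasons, and this can produce a negative correlation.

## Discussion

In the settings of Propositions 2 and 3, a better sampling rule does not remove the distortion identified by Denrell and Le Mens (2008). Every asymptotically optimal rule covered by those results produces it. Their contrast between compensatory and strongly conjunctive evaluations survives optimization. Disjunctive evaluations turn out to differ from compensatory ones in another respect, since with normal noise they cannot be learned perfectly at all.

The results suggest two connections. Disjunctive concepts are known to be hard to acquire (Bruner, Goodnow, & Austin, 1956), and natural concepts have been argued to be convex (Gärdenfors, 2000). Proposition 1 derives a convexity restriction for a learner whose rule may have any increasing shape. In addition, Proposition 4 implies that the number of dominant factors in a person's impressions can reflect the number of her criteria, even when the attributes are independent.

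These conclusions have limits. Optimality is taken over rules that depend only on current beliefs, with the updating rule fixed. We make no claim about learners with full memory. The relevant scale in Proposition 3 is logarithmic in the horizon, so the limits are approached slowly. The perfect correlation arises from the separation between accepted and rejected alternatives, and does not imply that rank correlations tend to one. Finally, the results on beliefs require noise that is unbounded below.

## Appendix: On Tails and Lifetimes

### The Lower Tail of a Weighted Average

**Claim 1** *Suppose the noise is log-concave with index $\gamma$. For all large $t$ there is a point $y(t)$ with $H'(y(t))=t$, and (4) holds for any choice of these points. If $\gamma<\infty$, then $H$ is finite and, as $y\to\infty$,*

$$H'(y)\to\infty,\qquad\frac{H'(y+z)}{H'(y)}\to e^{\gamma z},\qquad\frac{H(y+z)-H(y)}{H'(y)}\to\varphi_\gamma(z).$$

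**Proof.** Put $b_k=b(1-b)^k$. The function $\log Ee^{-t\xi_1}=\sum_kK(b_kt)$ is finite, with derivative $D(t)=\sum_kb_kK'(b_kt)$. Since $\sum_kb_k=1$,

$$D(\lambda t)-D(t)\to(\log\lambda)/\gamma\qquad(\lambda>1).$$

For $\gamma=0$ this follows from Fatou's lemma. For $\gamma>0$ it follows from dominated convergence, because $K'(\lambda t)-K'(t)$ is then bounded on $[0,\infty)$.

The derivative $H'(y)=g(-y)/G(-y)$ is continuous inside the support of $-\xi_1$. It tends to infinity at the upper end of that support. If the end is finite, this is because $H$ diverges there. Otherwise it is because all the exponential moments above are finite. So $y(t)$ exists for large $t$.

Consider the density proportional to $e^{ty-H(y)}$. Its normalizing constant is $Ee^{-t\xi_1}/t$, so its mean is $D(t)-1/t$. Fix $\rho>1$. Its logarithm has slope at most $-(\rho-1)t$ to the right of $y(\rho t)$, and at least $(1-1/\rho)t$ to the left of $y(t/\rho)$. The mean overshoot beyond either point is therefore $O(1/t)$. It follows that

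$$y(t/\rho)-o(1)\le D(t)\le y(\rho t)+o(1).$$

Equivalently, $D(t/\rho)-o(1)\le y(t)\le D(\rho t)+o(1)$. Since $\rho>1$ is arbitrary,

$$y(\lambda t)-y(t)\to(\log\lambda)/\gamma\qquad\text{for all }\lambda>0,\ \lambda\ne1.$$

Interpret $H'$ as the right derivative, equal to $\infty$ where $H=\infty$. By monotonicity, $H'(y(t)+z)$ is eventually at most $\lambda t$ if $z<(\log\lambda)/\gamma$. It is eventually at least $\lambda t$ if $z>(\log\lambda)/\gamma$. Hence $H'(y(t)+z)/t\to e^{\gamma z}$ for $z\ne0$. Integrating in $z$ gives (4), by bounded convergence when the limit is finite and by Fatou's lemma otherwise.

If $\gamma<\infty$, then $y(t)\to\infty$. Every large $y$ is then an admissible choice of $y(t)$ for $t=H'(y)$, which gives the remaining statements. ■

### Finite Lifetimes

**Claim 2** *With normal noise, the bounds (6) hold with constants $C,c>0$ that depend only on $b$ and $N$.*

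**Proof.** Fix $\theta$. All densities, integrals and norms below are taken with respect to the standard normal law on $\mathbb R^N$.

The errors after successive samples form a Gaussian autoregression with coefficient $1-b$. Its transition operator $T$ is self-adjoint and has norm $1-b$ on mean-zero functions in $L^2$. Nelson's (1973) hypercontractive inequality states that $\|Tv\|_2\le\|v\|_r$ for $r=1+(1-b)^2<2$.

When the current error is $\xi$, the probability that the alternative disappears before the next sample is

$$k(\xi)=\frac{\delta}{\delta+(1-\delta)Q(\theta+\xi)}\in[\delta,1].$$

Let $\mu=\int k=\delta(1+\Omega(\theta))$. Then $q(\theta)=\delta/\mu$, and the error under $h(\cdot\mid\theta)$ has density $k/\mu$.

Let $\rho_n$ be the subprobability density of the error after $n+1$ samples, on the event that this many are taken. Then $\rho_{n+1}=T((1-k)\rho_n)$. The final error has density $\sum_nk\rho_n$, and $q_\delta=\delta\sum_n\int\rho_n$.

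We have $\rho_n\le T^n\rho_0$, which is the density of a centered normal law whose variance tends to one. Each such density belongs to $L^a$ for some $a>1$. For some $j$ depending only on $b$, the density $T^j\rho_0$ belongs to $L^2$. Hölder's inequality gives

$$\sum_{n<j}\int k\rho_n\le C\mu^c.\tag{12}$$

Put $\rho=\sum_{n\ge j}\rho_n$ and $S=\int\rho$. The series converges in $L^2$ because $k$ is bounded away from zero. We have $(I-T)\rho=\rho_j-T(k\rho)$. The two properties of $T$ and Hölder's inequality give

$$b\|\rho-S\|_2\le C+\|k\rho\|_r\le C+S\mu^{1/r}+\mu^{1/r-1/2}\|\rho-S\|_2.$$

Suppose $\mu\le\mu_0$ for a sufficiently small constant $\mu_0$. Then $\|\rho-S\|_2\le C(1+S\mu^{1/r})$, and so

$$\|k\rho-Sk\|_1\le\mu^{1/2}\|\rho-S\|_2\le C\mu^c(1+S\mu).$$

By (12), $\int k\rho=1-O(\mu^c)$. Hence $S\mu=1+O(\mu^c)$ and $\|\sum_nk\rho_n-k/\mu\|_1=O(\mu^c)$. This is the second bound in (6). Taking $c\le1$ and using $\mu\ge\delta$, we also obtain

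$$q_\delta=\delta S+O(\delta)=\delta/\mu+O(\delta\mu^{c-1})=q+O(\delta^c).$$

If $\mu>\mu_0$, the second bound in (6) is trivial. Replacing $k$ by $k\mu_0/\mu$ can only increase the expected number of samples, and the preceding argument bounds that number by a constant. Both $q_\delta$ and $q$ are then $O(\delta)$. ■

## References

Bruner, J. S., Goodnow, J. J., & Austin, G. A. (1956). *A study of thinking*. Wiley.

Chapman, L. J., & Chapman, J. P. (1967). Genesis of popular but erroneous psychodiagnostic observations. *Journal of Abnormal Psychology*, 72, 193–204.

Costello, F., & Watts, P. (2019). The rationality of illusory correlation. *Psychological Review*, 126, 437–450.

Cover, T. M. (1969). Hypothesis testing with finite statistics. *Annals of Mathematical Statistics*, 40, 828–835.

de Haan, L. (1970). *On regular variation and its application to the weak convergence of sample extremes*. Mathematisch Centrum.

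Denrell, J. (2007). Adaptive learning and risk taking. *Psychological Review*, 114, 177–187.

Denrell, J. (2024). Adaptive sampling policies imply biased beliefs: A generalization of the hot stove effect. arXiv:2404.02591.

Denrell, J., & Le Mens, G. (2007). Interdependent sampling and social influence. *Psychological Review*, 114, 398–422.

Denrell, J., & Le Mens, G. (2008). Illusory correlation as the outcome of experience sampling. *Proceedings of the Annual Meeting of the Cognitive Science Society*, 30.

Denrell, J., & Le Mens, G. (2011). Seeking positive experiences can produce illusory correlations. *Cognition*, 119, 313–324.

Gärdenfors, P. (2000). *Conceptual spaces: The geometry of thought*. MIT Press.

Hamilton, D. L., & Gifford, R. K. (1976). Illusory correlation in interpersonal perception: A cognitive basis of stereotypic judgments. *Journal of Experimental Social Psychology*, 12, 392–407.

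Hamilton, R. S. (1993). A matrix Harnack estimate for the heat equation. *Communications in Analysis and Geometry*, 1, 113–126.

Hellman, M. E., & Cover, T. M. (1970). Learning with finite memory. *Annals of Mathematical Statistics*, 41, 765–782.

Jehiel, P., & Steiner, J. (2020). Selective sampling with information-storage constraints. *The Economic Journal*, 130, 1753–1781.

Le Mens, G., & Denrell, J. (2011). Rational learning and information sampling: On the "naivety" assumption in sampling explanations of judgment biases. *Psychological Review*, 118, 379–392.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, 12, 211–227.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 335–343.

Robbins, H. (1956). A sequential decision problem with a finite memory. *Proceedings of the National Academy of Sciences*, 42, 920–923.

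Thorndike, E. L. (1920). A constant error in psychological ratings. *Journal of Applied Psychology*, 4, 25–29.

Wang, L., Chen, Y., & Lu, J. (2026). Sharp characterization of bias in post-bandit inference. arXiv:2608.01069.

Wilson, A. (2014). Bounded memory and biases in information processing. *Econometrica*, 82, 2257–2294.
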